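# What the Denoising Error Cannot Tell about the Data Generating Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Does the error of an optimal denoiser, known at every noise level, identify the distribution of the data? Guo, Wu, Shamai and Verdú conjectured in 2011 that on the real line it does, up to translation and reflection. This paper disproves that statement, known as the MMSE conjecture. We construct uncountably many inequivalent distributions, with finite moments of all orders, whose minimum mean-square errors in Gaussian noise agree at every signal-to-noise ratio. Such families exist arbitrarily close to any given distribution, and they can be given smooth densities. Two groups of points interact in the loss only through the disagreement of their optimal denoisers, or equivalently of their scores. A very light atom midway between two heavy ones leaves a sharp mark on the error curve, while distant groups interact much more smoothly, so marks of the first kind can cancel interactions of the second. The construction also shows that the error curve need not be real analytic.

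## 1. Introduction

A common way to study an unknown distribution is to corrupt its samples with noise and learn to undo the corruption. This produces two objects at each noise level: the best reconstruction function and the error that it makes.

The first object is well understood. Alain and Bengio (2014) showed that the displacement $r(x)-x$ of an optimal denoising auto-encoder recovers the *score*, the derivative of the log-density (see also Vincent, 2011). They pointed out that this displacement vanishes in two kinds of places. It vanishes at the modes, and it also vanishes in the low-density region between two modes, where the vector field changes direction. The light atom of Section 3.3 sits at a point of the second kind.

Our question concerns the error. *If we are told the optimal loss at every noise level, do we know the distribution?* For a real random variable $X$ and an independent standard Gaussian $N$, put

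$$\operatorname{mmse}(X,s)=\mathbb E\big[(X-\mathbb E[X\mid \sqrt s\,X+N])^2\big],\qquad s\ge0 .$$

Translating or reflecting $X$ leaves this curve unchanged. Guo, Wu, Shamai and Verdú (2011) conjectured that nothing else does.

**MMSE conjecture.** *If $X$ and $X'$ have mean zero and $\operatorname{mmse}(X,s)=\operatorname{mmse}(X',s)$ for all $s\ge0$, then $X$ is distributed as $X'$ or as $-X'$.*

By the identity of Guo, Shamai and Verdú (2005), this amounts to asking whether the entropy along the heat flow determines the initial distribution. Ledoux (2016) and Mansanarez, Poly and Swan (2024) obtained positive answers under additional assumptions. We show that the conjecture is false, even when all moments are finite. We know of no earlier counterexample.

Section 2 states the results and computes the loss of a mixture. Section 3 contains the main step, which shows that any sufficiently smooth discrepancy between two error curves is a sum of contributions from small finite configurations. Section 4 places these configurations on the line. The proofs are in the Appendix.

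## 2. Denoising Auto-Encoders and the MMSE Curve

It is convenient to allow any finite positive measure $\nu$ with finite second moment. Write $|\nu|$ for its mass, and set

$$\varphi_s(x)=\sqrt{s/2\pi}\;e^{-sx^2/2},\qquad p_\nu=\varphi_s*\nu .$$

The denoising loss of a reconstruction function $r$ is $\iint (r(x)-a)^2\varphi_s(x-a)\,dx\,d\nu(a)$. Minimizing separately at each $x$ gives

$$r_\nu(x)=\frac{\int a\,\varphi_s(x-a)\,d\nu(a)}{p_\nu(x)}=x+\frac1s\,\frac{\partial\log p_\nu(x)}{\partial x}.\tag{1}$$

This exact form of the link between denoising and the score goes back to Robbins (1956) and Miyasawa (1961).

Let $\operatorname{mmse}(\nu,s)$ be the minimal loss. We work with the normalized loss

$$\mathcal L_\nu(s)=s\operatorname{mmse}(\nu,s)=|\nu|-\frac1s\int\frac{(p_\nu')^2}{p_\nu}\,dx .\tag{2}$$

The second equality follows from (1) and orthogonality. The function $\mathcal L_\nu$ lies between $0$ and $|\nu|$, is homogeneous of degree one in $\nu$, and is translation invariant. Dilating $\nu$ by a factor $D$ turns $\mathcal L_\nu(s)$ into $\mathcal L_\nu(D^2s)$.

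**Theorem 1.** *There are zero-mean random variables $X_\tau$, indexed by $\tau\in\{0,1\}^{\mathbb N}$, with the following properties.*

1. *Each $X_\tau$ has finite moments of all orders.*
2. *For every $s\ge0$, the value $\operatorname{mmse}(X_\tau,s)$ does not depend on $\tau$.*
3. *If $\tau\ne\tau'$, then $X_\tau$ is distributed neither as $X_{\tau'}$ nor as $-X_{\tau'}$.*

*Moreover, given an integer $q\ge2$ and a zero-mean law with finite $q$-th absolute moment, the whole family can be taken arbitrarily close to that law in the Wasserstein distance $W_q$.*

Our variables are discrete. By (2), the variables $X_\tau+\sqrt t\,N$ have the same Fisher information for every $t>0$. This remains true if we first add to each $X_\tau$ an independent Gaussian of small fixed variance. Gaussian convolution is injective, so the theorem also holds with positive real-analytic densities.

The error curve is always smooth for $s>0$, and it is real analytic under extra conditions (Guo et al., 2011). Our second result shows that some such condition is needed.

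**Theorem 2.** *For every nonempty open interval $I\subset(0,\infty)$ there are two zero-mean variables, with finite moments of all orders, whose MMSE curves agree outside $I$ and are not identical. In particular, an MMSE curve need not be real analytic on $(0,\infty)$.*

Both results rest on the following identity, whose second form uses (1).

**Proposition 1.** *Write $p_i=p_{\nu_i}$ and $r_i=r_{\nu_i}$. Then $\mathcal L_{\nu_1+\nu_2}=\mathcal L_{\nu_1}+\mathcal L_{\nu_2}+J[\nu_1,\nu_2]$, where*

$$J[\nu_1,\nu_2](s)=s\int\frac{p_1p_2}{p_1+p_2}(r_1-r_2)^2dx=\frac1s\int\frac{p_1p_2}{p_1+p_2}\Big(\frac{\partial\log p_1}{\partial x}-\frac{\partial\log p_2}{\partial x}\Big)^2dx .\tag{3}$$

We call $J$ the *interaction* of the two measures. If distant clusters did not interact, reflecting one asymmetric cluster would already give a counterexample. The interaction is small but positive, and the difficulty is to compensate for it exactly.

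## 3. Shaping the Loss with Finitely Supported Measures

### 3.1 Measuring a Discrepancy

Dilations act simply on the Mellin transform

$$\hat f(z)=\int_0^\infty f(s)s^{z-1}ds,\qquad \omega=\operatorname{Im}z ,$$

since the transform of $f(D^2s)$ is $D^{-2z}\hat f(z)$. Throughout this section we fix parameters

$$100\le K\le200,\qquad 0<\beta\le1\le b,\qquad 0<\theta\le\tfrac1{16},$$

and an integer $k\ge10b$. Constants $C,c>0$ may depend on them. "The strip" means $-b\le\operatorname{Re}z\le\beta$. For a continuous function $f$ whose transform converges absolutely on the strip, set

$$\|f\|=\sup_{z\text{ in the strip}}|\hat f(z)|\,e^{K\sqrt{|\omega|}} .\tag{4}$$

The parameter $b$ measures decay as $s\to0$, and $K$ measures smoothness.

### 3.2 Distant Clusters

Fix $\varepsilon=10^{-7}$. Two measures are *separated at scale $D$* if they are supported in intervals of radius $\varepsilon D$ whose centers are $2D$ apart.

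Two measures are *$\ell$-matched* if each is a finite sum of positive pieces, such that corresponding pieces lie in a common interval of length $\ell$ and have the same moments of orders $0,\dots,k-1$.

**Proposition 2.** *Let $\nu_1,\nu_2$ be separated at scale $1$. Put $J=J[\nu_1,\nu_2]$ and $M=\sqrt{|\nu_1||\nu_2|}$.*

*(a) For $0\le\operatorname{Re}z\le1$, we have $|\hat J(z)|\le CMe^{-400\sqrt{|\omega|}}$.*

*(b) Suppose that $\nu_i'$ lies in the same interval as $\nu_i$ and is $\ell$-matched with it, for $i=1,2$. Put $J'=J[\nu_1',\nu_2']$. Then, on the strip,*

$$\big|\widehat{J-J'}(z)\big|\le CM\ell^k e^{-400\sqrt{|\omega|}} .$$

Thus a change in the fine structure of distant clusters changes their interaction by an amount that is small in the norm (4).

### 3.3 A Three-Point Example

Let $T=\delta_{-\sqrt2}+\delta_{\sqrt2}$. Its reconstruction function is $r_T(x)=\sqrt2\tanh(\sqrt2\,sx)$, which fixes the midpoint. Add an atom of tiny weight $w=e^{-L}$ there. With $y=\sqrt2\,sx$ and $\Lambda=L+\log2$, formula (3) gives

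$$\Delta_w(s):=J[T,w\delta_0](s)=w\sqrt{\frac s\pi}\int_{\mathbb R}e^{-y^2/4s}\,\tanh^2y\;\frac{\cosh y}{\cosh y+e^{s-\Lambda}}\,dy .\tag{5}$$

The new atom starts to dominate the density at the midpoint when $s$ passes $\Lambda$. This produces a singularity of $\Delta_w$ at

$$s_*=\Lambda+i\pi,\qquad \alpha:=\arg s_*\sim\pi/L .$$

For large $L$ the angle $\alpha$ is small, so the Mellin transform decays slowly.

We also need matching moments. A *probe* is a pair $(U,U')$ of finitely supported positive measures with the same moments of orders $0,\dots,k-1$. Its *mass* is $|U|$, its *width* is the diameter of the union of the two supports, and its *response* is $\mathcal L_U-\mathcal L_{U'}$. A few distant atoms turn the example into a probe.

**Proposition 3.** *For all small $w=e^{-L}$ there is a probe of bounded mass, supported on a fixed finite set, whose response $G_w$ has the following properties. Here $z$ ranges over the strip.*

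*(a) $|G_w(s)|\le Cs^{(k+1)/2}e^{-cs}$ for $s>0$. In particular $|\hat G_w(z)|\le C$.*

*(b) For $\omega\ge2L$,*
$$|\hat G_w(z)|\le CL^Cwe^{-\alpha\omega}+Ce^{-400\sqrt\omega}.$$

*(c) There is a constant $C_0\neq0$ such that, as $L\to\infty$ and uniformly for $\omega\ge L^2$,*
$$\hat G_w(z)=(C_0+o(1))\,wL\,\omega^{-3/2}s_*^{\,z}+O\big(e^{-400\sqrt\omega}\big).$$

*(d) There are numbers $\kappa_w\ge c$ such that*
$$\frac1{\kappa_wL^z}\Big(\frac{\hat G_w(z)}w-\frac{\hat G_{ew}(z)}{ew}\Big)$$
*has modulus at most $2$ and tends to $1$ locally uniformly as $L\to\infty$.*

### 3.4 Representing a Discrepancy

Taking $L$ proportional to $\sqrt\omega$, we can produce frequency $\omega$ at a cost in mass that is exponential in $\sqrt\omega$. The decay in (4) pays for this cost. Part (d) supplies the low frequencies.

**Proposition 4.** *Every real $f$ with $\|f\|\le1$ is a uniformly convergent sum $f=\sum_i g_i$ of responses of probes. Their masses $\mu_i$ and widths $\ell_i$ satisfy the following.*

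*(a) $\mu_i\max(1,\ell_i)^{2b}\le C\|f\|$.*

*(b) For $0<\mu\le1$, at most $C(1+\log(1/\mu))^7$ of the masses exceed $\mu$.*

*(c) On $\operatorname{Re}z=0$ we have $|\hat g_i(z)|\le C\mu_i^{\theta/2}e^{-(1-\theta)K\sqrt{|\omega|}}$. On $\operatorname{Re}z=\beta/2$ we have $\sum_i|\hat g_i(z)|\le C$.*

The representation has to be a countable sum, because each probe will need its own place on the line.

### 3.5 Relation to Earlier Work

Ledoux (2016) expressed the derivatives of the MMSE curve at $s=0$ as polynomials in the cumulants. Mansanarez, Poly and Swan (2024) analyzed these polynomials further and enlarged the class of laws for which the conjecture can be verified. These arguments identify a law through its moments. The members of each of our families have the same moments, so there is no conflict with those results. Equality of moments is far from sufficient for our purpose, since it controls the curve only to infinite order at $s=0$.

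Two ingredients above have classical precedents. The abrupt transition caused by a light atom is familiar from sparse estimation (Donoho, Johnstone, Hoch and Stern, 1992). Proposition 4 is in the spirit of Wolff (1921), who represented analytic functions by sums of simple fractions, repeatedly discretizing an integral and correcting the error. Here the simple fractions are replaced by differences of denoising losses.

## 4. Constructing the Distributions

### 4.1 Balanced Families

To keep all moments finite, we let the parameters vary from one step to the next. For $j\ge1$ set

$$\theta_j=2^{-j-3},\qquad b_j=\frac{100j}{\theta_j},\qquad k_j=\frac{4b_j}{\theta_j},$$

$$K_1=200,\quad K_{j+1}=(1-\theta_j)^2K_j,\qquad \beta_1=1,\quad\beta_{j+1}=\tfrac12\theta_j\beta_j .$$

Since $K_j\ge150$, these satisfy the assumptions of Section 3.1. Let $\|\cdot\|_j$ be the corresponding norm.

A finite indexed family of finitely supported positive measures is *$(j,\rho)$-balanced* if its members are supported in $[-3\rho,3\rho]$, have the same moments of orders below $k_j$, and satisfy

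$$\big\|(\mathcal L_\nu-\mathcal L_{\nu'})(\,\cdot\,/\rho^2)\big\|_j\le\rho^{-4j}\qquad\text{for all members }\nu,\nu' .\tag{6}$$

### 4.2 Extending a Family

**Proposition 5.** *Given $j$, $N$ and $0<\eta<1/2$, there is $\rho^*\ge1$ with the following property. Take $\rho\ge\rho^*$ and a $(j,\rho)$-balanced family of $N$ measures of mass at most $3/2$. Then there are arbitrarily large $\rho'$ for which each member $\nu$ has two distinct extensions of the form $\nu+\lambda$, where*

$$\lambda\ge0,\qquad\operatorname{supp}\lambda\subset(3\rho,\infty),\qquad0<\int a^j\,d\lambda(a)\le\eta ,$$

*and the $2N$ extensions form a $(j+1,\rho')$-balanced family.*

To prove this, we expand the discrepancies into probes and place the probes from heaviest to lightest, farther and farther to the right. Each placement creates interactions, which are expanded in turn into much lighter probes. After many rounds, we add one last cluster that matches more moments and gives each member a choice between two extensions.

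Iterating Proposition 5 produces a binary tree of measures. Its branches give Theorem 1.

## 5. Conclusion

The optimal reconstruction function at one noise level determines the distribution, by (1) and deconvolution. The optimal loss at all noise levels together does not. The same is therefore true of the Fisher information and the entropy along the heat flow.

Our examples have unbounded support and are not determined by their moments. We do not settle whether the conjecture holds within the smaller class of moment-determinate laws, or for bounded laws. It would be interesting to find the tail condition, if there is one, at which uniqueness begins.

## 6. Appendix

### 6.1 Loss of a Mixture

**Proof of Proposition 1.** By orthogonality, the loss of $r$ on $\nu_i$ is $\operatorname{mmse}(\nu_i,s)+\int p_i(r-r_i)^2dx$. At each point, the minimum of $p_1(r-r_1)^2+p_2(r-r_2)^2$ over $r$ is $p_1p_2(r_1-r_2)^2/(p_1+p_2)$. This gives the first expression in (3), and (1) gives the second. ∎

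### 6.2 Matching Moments

Let $t$ be real, let $s$ be complex, and put $u=|t|+|s|+|s|^{1/2}$. For $a$ in a bounded interval, direct differentiation gives

$$\big|\partial_a^k\big(a^{m}e^{ta-sa^2/2}\big)\big|\le Cu^{k-1}(1+u)\,\big|e^{ta-sa^2/2}\big|,\qquad m=0,1.\tag{7}$$

**Lemma 1.** *Let $\nu,\nu'$ be supported in $[-R,R]$ and have the same moments of orders below $k$. Then $\mathcal L_\nu-\mathcal L_{\nu'}$ continues holomorphically to $|\arg s|\le\pi/4$, $0<|s|\le c$, where it is bounded by $C|\nu||s|^{(k+1)/2}$. The constants depend only on $k$ and $R$.*

**Proof.** Put $t=sx$ and $Z=\int e^{ta-sa^2/2}d\nu(a)$. Then $p_\nu=\varphi_sZ$ and $r_\nu=\partial_tZ/Z$, so

$$\mathcal L_\nu(s)=s\int a^2d\nu-s\int_{\mathbb R}\frac{e^{-t^2/2s}}{\sqrt{2\pi s}}\,\frac{(\partial_tZ)^2}{Z}\,dt .$$

For small complex $s$ we have $|Z|\ge c|\nu|e^{-R|t|}$, which gives the continuation. Let $Z'$ be the corresponding function for $\nu'$. By Taylor's theorem and (7), both $Z-Z'$ and its $t$-derivative are at most $C|\nu|u^{k-1}e^{C|t|}$. The two values of $(\partial_tZ)^2/Z$ therefore differ by a quantity of the same form. The second moments cancel, and integration in $t$ finishes the proof. ∎

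The proof also applies to complex weights of bounded total variation, as long as $|Z|,|Z'|\ge ce^{-R|t|}$.

### 6.3 Interaction between Distant Clusters

**Proof of Proposition 2.** Place the centers at $-1$ and $1$, and put

$$Z_i=\int e^{ta-s(a^2-1)/2}d\nu_i(a),\qquad r_i=\partial_tZ_i/Z_i .$$

Then (3) becomes

$$J(s)=se^{-s/2}\int_{\mathbb R}\frac{e^{-t^2/2s}}{\sqrt{2\pi s}}\,\Phi\,dt,\qquad\Phi=\frac{(r_1-r_2)^2}{1/Z_1+1/Z_2}.$$

Let $h=640000$ and $\Omega=\{s\ne0:\ |\arg s|\le\pi/4,\ |\operatorname{Im}s|\le h\}$. On the supports we have $|a^2-1|\le3\varepsilon$. For $s\in\Omega$, the integrand defining $Z_i$ therefore has argument in $[-\frac12,\frac12]$.

Set $A_1=|\nu_1|e^{-t}$, $A_2=|\nu_2|e^{t}$ and $E=e^{\varepsilon(|t|+2|s|)}$. The restriction on the arguments gives

$$\frac{cA_i}E\le|Z_i|\le A_iE,\qquad|r_i|\le C,\qquad\Big|\frac1{Z_1}+\frac1{Z_2}\Big|\ge\frac cE\Big(\frac1{A_1}+\frac1{A_2}\Big).$$

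Since $(1/A_1+1/A_2)^{-1}\le\sqrt{A_1A_2}=M$, we get $|\Phi|\le CME$.

In case (b), apply Taylor's theorem and (7) to each pair of matched pieces. This gives

$$|Z_i-Z_i'|+|\partial_tZ_i-\partial_tZ_i'|\le C\ell^ku^{k-1}(1+u)A_iE ,$$

and hence $|\Phi-\Phi'|\le CM\ell^ku^{k-1}(1+u)E^5$.

On $\Omega$ we have $\operatorname{Re}(1/s)\ge1/(2\operatorname{Re}s)$. Integrating in $t$, we find that $J$ and $J'$ continue holomorphically to $\Omega$, with

$$|J|\le CM|s|e^{-\operatorname{Re}s/4},\qquad|J-J'|\le CM\ell^k|s|^{(k+1)/2}e^{-\operatorname{Re}s/4}.\tag{8}$$

For $\omega\ge0$, move the Mellin integral to the upper boundary of $\Omega$, using $|s^{i\omega}|=e^{-\omega\arg s}$. On the slanted part this factor is $e^{-\pi\omega/4}$. On the horizontal part $s=x+ih$, $x\ge h$, we have $\arg s\ge h/(2x)$, and

$$\frac{\omega h}{2x}+\frac x8\ge\frac{\sqrt{\omega h}}2=400\sqrt\omega .$$

The remaining factor $e^{-x/8}$ makes the integral converge at infinity. The powers of $|s|$ in (8) make it converge at zero in the stated ranges. Negative $\omega$ follows by conjugation. ∎

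We record one variant. If the integral of $Js^{z-1}$ starts at a fixed nonzero point of the slanted boundary, the bound $CMe^{-400\sqrt\omega}$ holds for all $z$ in the strip with $\omega\ge0$.

### 6.4 The Three-Point Probe

**Proof of Proposition 3.** We define the probe, continue (5) into the complex plane, and then treat high and low frequencies.

*Part 1: the probe.* Start with one unit atom. Repeatedly replace the current measure by two separated translates of it, until there are at least $k$ atoms. Call the result $V$. By Proposition 1, the loss of any positive measure on these atoms is a finite sum of interactions between separated measures, at fixed scales.

Translate $V$ so that it is separated from $[-\sqrt2,\sqrt2]$ at a fixed scale larger than $10$. By Lagrange interpolation, there is a signed measure $\xi$ on the atoms of $V$ with the same moments as $\delta_0$ of orders below $k$. Our probe is

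$$(T+w\delta_0+V,\ \ T+V+w\xi).$$

Both measures are positive for small $w$, and

$$G_w=\Delta_w+E_w,\qquad E_w=J[T+w\delta_0,V]-J[T,V+w\xi]+\mathcal L_V-\mathcal L_{V+w\xi}.\tag{9}$$

For a measure with atoms $a_i$ contributing smoothed densities $p_i$,

$$\mathcal L_\nu(s)=\frac s2\int\sum_{i,j}(a_i-a_j)^2\,\frac{p_ip_j}{p_\nu}\,dx .\tag{10}$$

Using $p_ip_j/p_\nu\le\sqrt{p_ip_j}$, we see that this is $O(e^{-cs})$ for bounded weights on a fixed finite set. Together with Lemma 1, this proves (a).

*Part 2: continuation of $\Delta_w$.* Put $d=1/20$ and work in the sector $0\le\arg s\le\pi/4$. Formula (5) is holomorphic for $\operatorname{Im}s<\pi$. It is also holomorphic for $\operatorname{Re}s\le\Lambda-d$, where $|\Delta_w|\le Cw|s|$.

For $\operatorname{Re}s\ge\Lambda+d$, write (5) as twice the integral over $y\ge0$. Define $y_1>0$ by $\cosh y_1=e^{d/2}$, and use the path

$$0\ \to\ y_1\ \to\ y_1+i\operatorname{Im}s\ \to\ +\infty+i\operatorname{Im}s .$$

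The function $\tanh y$ is bounded on this path. On the first two legs $|\cosh y|\le e^{d/2}$, so the fraction in (5) has modulus at most $Ce^{\Lambda-\operatorname{Re}s}$.

On the last leg write $y=s+v$ with $v$ real. The number $\cosh y=e^y(1+e^{-2y})/2$ makes an acute angle with $e^{s-\Lambda}$. So the fraction has modulus at most $C\min(1,e^{v+\Lambda})$.

The path thus meets no singularity as $s$ varies, and it continues $\Delta_w$ from the real axis. To bound the result, use

$$|e^{-y^2/4s}|\le e^{(\operatorname{Im}y)^2/(4\operatorname{Re}s)},\qquad |e^{-(s+v)^2/4s}|=e^{-\operatorname{Re}s/4-v/2-v^2\operatorname{Re}(1/s)/4}.$$

Bounding the minimum by $1$, or by $e^{(v+\Lambda)/2}$, gives the two estimates

$$|\Delta_w(s)|\le C|s|^{3/2}\min\Big(we^{(\operatorname{Im}s)^2/(4\operatorname{Re}s)},\ e^{-\operatorname{Re}s/4}\Big).\tag{11}$$

Finally, let $s=s_*+\zeta$ with $|\zeta|\le1/10$ and $\operatorname{Im}\zeta<0$. Shift the path in (5) to $\operatorname{Im}y=1$. We cross exactly one pole $y_\zeta$, given by $\cosh y_\zeta=e^\zeta$. Its residue is $e^{-y_\zeta^2/4s}\tanh y_\zeta$. Therefore

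$$\Delta_w(s)=w\sqrt{\frac s\pi}\Big(A(\zeta)-2\pi e^{-y_\zeta^2/4s}\big(e^{-2\zeta}-1\big)^{1/2}\Big).$$

Here $A=O(\sqrt L)$ and $y_\zeta^2=O(|\zeta|)$ are holomorphic in the whole disc. This continues $\Delta_w$ to the disc slit vertically upward from $s_*$. The jump across the slit at $s_*+i\tau$ is

$$c_0w\sqrt L\,\tau^{1/2}\big(1+O(\tau+1/L)\big),\tag{12}$$

where $c_0\ne0$ is an absolute constant.

*Part 3: high frequencies.* Let $\omega\ge2L$. Begin the Mellin contour with a short fixed segment of the ray $\arg s=\pi/4$. By Lemma 1, it contributes $O(e^{-\pi\omega/4})$. From its endpoint, treat the two terms of (9) separately. The variant at the end of Section 6.3 shows that $E_w$ contributes $O(e^{-400\sqrt\omega})$.

For $\Delta_w$, follow the ray to $\operatorname{Re}s=\Lambda-d$, descend to height $\pi+d$, and move horizontally to the slit. Go around $s_*$ along the two sides of the slit. Then move to $\operatorname{Re}s=\Lambda+d$, climb back to the ray, and follow it to infinity.

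The parts on the ray contribute $O(e^{-\pi\omega/4})$, uniformly in $L$. On the vertical and horizontal segments, write $v=\operatorname{Im}s\ge\pi+d$. For large $L$ we have there

$$\arg s\ge\alpha+\frac{v-\pi}{3L},\qquad|\Delta_w(s)|\le CL^{3/2}we^{v/4}.$$

Since $\omega/(3L)-1/4\ge\omega/(5L)$, these segments contribute

$$O\big(L^Cwe^{-\alpha\omega-\omega/(100L)}\big).\tag{13}$$

By (12), the slit contributes a nonzero constant times

$$w\sqrt L\,s_*^{\,z-1}\int_0^d(1+i\tau/s_*)^{z-1}\tau^{1/2}\big(1+O(\tau+1/L)\big)d\tau .$$

Substitute $\tau=Lx/\omega$. The first factor in the integrand is bounded by $Ce^{-x/2}$, which proves (b). If $\omega\ge L^2$ and $L\to\infty$, that factor tends to $e^{-x}$. By dominated convergence, the integral is $(\Gamma(3/2)+o(1))(L/\omega)^{3/2}$. In this range (13) is negligible in comparison with the slit. This proves (c).

*Part 4: low frequencies.* Put $F_w=G_w/w-G_{ew}/(ew)$. This combination removes the part of $G_w$ that is linear in $w$.

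Fix $s>0$. The smoothed density of $w\delta_0$ has modulus at most $|w|e^sp_T$. Hence $G_w(s)$ is holomorphic in $w$ for $|w|\le ce^{-s}$, and it vanishes at $w=0$. By (10) and Lemma 1, it is bounded on that disc by $C\min(s,s^{(k+1)/2})$. Cauchy's estimates give

$$|F_w(s)|\le Cwe^{2s}\min(s,s^{(k+1)/2})\qquad(s\le L/4).$$

This range contributes $O(w^{1/3})$ to $\hat F_w$.

For $s\ge L/4$, the two interactions written in (9) are $O(e^{-20s})$ by (8), and hence $O(w^2e^{-s})$. The function $\mathcal L_{V+w\xi}(s)$ is holomorphic in a fixed disc of $w$, where it is $O(e^{-cs})$ by (10). So $E_w$ contributes $O(we^{-cs})$ to $F_w(s)$.

Let $Y\sim\mathcal N(0,2s)$, and set

$$B(v)=\frac1{1+e^v}-\frac1{1+e^{v+1}},\qquad \chi(s)=2\,\mathbb E\big[\tanh^2Y\;B(s-L-\log(2\cosh Y))\big].$$

By (5) and the preceding estimates,

$$\hat F_w(z)=\int_{L/4}^\infty s^z\chi(s)\,ds+O(w^{1/3}).$$

We have $0<B(v)\le Ce^{-|v|}$ and $|y|\le\log(2\cosh y)\le|y|+\log2$. It follows that

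$$\chi(s)\ge c/\sqrt L\quad\text{on }[L+2,L+\sqrt L],\qquad \chi(s)\le Ce^{-c(s-L)^2/s}\quad\text{for }s\ge L/4 .$$

Thus $\kappa_w=\int_{L/4}^\infty\chi(s)ds\ge c$. The range $|s-L|\ge L^{3/4}$ contributes $o(L^{-b})$, uniformly on the strip. On the remaining range $s/L\to1$. Since $\chi$ is positive, (d) follows. ∎

### 6.5 Sums of Probes

**Proof of Proposition 4.** We first write $f$ as a continuous superposition of probes, and then discretize.

*Part 1: one probe for each frequency.* For $m\in\mathbb Z$, let

$$e_m(z)=\frac1{\sqrt\pi}\int_{m-1/2}^{m+1/2}e^{(z-i\tau)^2}d\tau .$$

Then $\sum_me_m=1$, and $|e_m(z)|\le Ce^{-(\omega-m)^2/2}$ on the strip. Choose $\delta>0$ such that $\delta\sum_m|e_m(z)|e^{|\omega-m|}\le1/2$ there.

For large positive $m$, choose $L$ so that $\alpha=K/(2\sqrt m)$. Then $L\sim2\pi\sqrt m/K$, so $L^2\le m/2$. Define

$$H_m(z)=A_m|s_*|^{-z}\hat G_w(z),\qquad A_m=\frac{m^{3/2}e^{\alpha m}}{C_0wL}.$$

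For every fixed $C$, we have $m^C|A_m|\le e^{0.6K\sqrt m}$ when $m$ is large. For $\omega\ge m/2$, Proposition 3(c) gives

$$H_m(z)=(1+o(1))(m/\omega)^{3/2}e^{i\alpha(z-im)}+o(1).$$

For $\omega<m/2$, Proposition 3(a) gives $|H_m|\le Ce^{0.6K\sqrt m}$. Since $\alpha\to0$, there is $m_0$ such that for $m\ge m_0$

$$|H_m(z)-1|\le\delta e^{|\omega-m|}\quad\text{on the strip}.\tag{14}$$

For $m\le-m_0$, put $H_m(z)=\overline{H_{-m}(\bar z)}$. For $|m|<m_0$, let $H_m$ be the function in Proposition 3(d), with one fixed $L$ large enough for (14) to hold. Then $H=\sum_me_mH_m$ satisfies $|H-1|\le1/2$.

By parts (a) and (b) of Proposition 3, there is $P_0$ such that for all $m$

$$|H_m(z)|\le Ce^{0.6K\sqrt{|m|}}\times\begin{cases}1&\text{always},\\ e^{-400\sqrt{|\omega|}}&\text{if }|\omega|\ge P_0(1+|m|)^2.\end{cases}\tag{15}$$

*Part 2: discretization.* Let $\mathcal X$ be the Banach space of functions $F$ that are continuous on the strip and holomorphic inside it, with norm $\|F\|_{\mathcal X}=\sup|F(z)|e^{K\sqrt{|\omega|}}$. For $F\in\mathcal X$ put $F_m=Fe_m/H$. Then

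$$F=\sum_mF_mH_m,\qquad|F_m(z)|\le C\|F\|_{\mathcal X}\,e^{-K\sqrt{|m|}}e^{-(\omega-m)^2/4}.$$

Let $P_m=P(1+|m|)^2$, with $P$ large, and define

$$\tilde F_m(z)=\sum_{l\in\mathbb Z}F_m(z+ilP_m),\qquad SF=\sum_m\tilde F_mH_m .$$

Everywhere on the strip, $|\tilde F_m-F_m|\le C\|F\|_{\mathcal X}e^{-K\sqrt{|m|}}$. For $|\omega|\le P_m/2$, this bound improves by a factor $e^{-P_m^2/64}$. For $|\omega|>P_m/2$, we use the second bound in (15). Since $K\le200$, the two cases give

$$\|(\tilde F_m-F_m)H_m\|_{\mathcal X}\le o(1)\,e^{-0.4K\sqrt{|m|}}\|F\|_{\mathcal X}$$

as $P\to\infty$, uniformly in $m$. Fix $P$ so that $S$ is within $1/2$ of the identity in operator norm. Then $\hat f=SF$ for some $F$ with $\|F\|_{\mathcal X}\le2\|f\|$.

Expand each periodic function as $\tilde F_m(z)=\sum_lc_{ml}e^{-2\pi lz/P_m}$. Computing the coefficients on the two edges of the strip gives

$$|c_{ml}|\le C\|f\|e^{-K\sqrt{|m|}}\min\big(e^{-2\pi bl/P_m},e^{2\pi\beta l/P_m}\big).$$

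Each $e^{-2\pi lz/P_m}H_m(z)$ is the transform of a multiple of a dilated response $G_w(D^2s)$, or of a sum of two such multiples. Here $D^2=|s_*|e^{2\pi l/P_m}$, with $L$ in place of $|s_*|$ when $|m|<m_0$.

The resulting series of functions converges absolutely, both in the supremum norm and in $L^1(ds/s)$. By uniqueness of the Fourier transform, its sum is $f$. Take real parts of the coefficients and discard zero terms. A positive coefficient rescales the mass of the probe. A negative one also exchanges its two measures.

*Part 3: bounds.* The probes belonging to $(m,l)$ have width at most $CD$ and mass

$$\mu_i\le C\|f\|e^{-\sqrt{|m|}}\min(D^{-2b},D^{2\beta}).\tag{16}$$

This proves (a). Put $v=1+\log(1/\mu)$. If $\mu_i>\mu$, then $|m|\le Cv^2$ and $|l|\le Cv^5$, which proves (b).

On $\operatorname{Re}z=\beta/2$ we have $|\hat g_i|\le C\mu_iD^{-\beta}$. By (16), the sum of these bounds is at most $C\sum_mP_me^{-\sqrt{|m|}}$. This is the second half of (c).

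On $\operatorname{Re}z=0$ we have $|\hat g_i|\le C\mu_i$. We claim that also

$$|\hat g_i(i\omega)|\le C(1+|m|)^Ce^{-K\sqrt{|\omega|}} .\tag{17}$$

For $|m|<m_0$ this follows from Proposition 3. By symmetry, it remains to consider $m\ge m_0$ and $\omega\ge0$. The coefficient of $G_w$ has modulus at most

$$Ce^{-K\sqrt m}|A_m|\le Cm^{3/2}w^{-1}e^{-K\sqrt m/2}\le Ce^{-0.4K\sqrt m}.$$

The last bound gives (17) for $\omega\le2L$, and it also handles the second term in Proposition 3(b). For the first term, use the middle bound and

$$\frac{K\sqrt m}2+\alpha\omega=\frac K2\Big(\sqrt m+\frac\omega{\sqrt m}\Big)\ge K\sqrt\omega .$$

This proves (17).

Now take the geometric mean of the bound $C\mu_i$ and of (17), with weights $\theta$ and $1-\theta$. By (16), a factor $\mu_i^{\theta/2}$ absorbs the polynomial in $m$. This gives the first half of (c). ∎

### 6.6 Placing the Probes

**Proof of Proposition 5.** Drop the index $j$ from the parameters, and use primes for those of index $j+1$. Rescale space by $1/\rho$, so that the supports lie in $[-3,3]$. Put $\Theta=10^8$. Constants depend only on $j$ and $N$.

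*Part 1: reserving probes.* Fix a reference member $\nu^\circ$. Suppose a function $f_\nu$ is attached to each member. To *cancel* these functions, expand $f_{\nu^\circ}-f_\nu$ by Proposition 4 for each other member $\nu$. For every probe $(U,U')$ in that expansion, reserve $U$ for $\nu$ and $U'$ for all the other members. Then the sum of $f_\nu$ and the losses of the measures reserved for $\nu$ is the same for every member. These sums converge because $\mathcal L_U\le|U|$.

Begin by cancelling the functions $\mathcal L_\nu$. Say that a probe of mass $\mu$ has *rank* $n$ if

$$\Theta^{-2b(n+1)}<\mu\le\Theta^{-2bn}.$$

Let $n_0$ be the largest integer with $C\rho^{-4j}\le\Theta^{-2bn_0}$, where $C$ is the constant in Proposition 4(a). All probes reserved so far have rank at least $n_0$, and $n_0\to\infty$ as $\rho\to\infty$.

We carry out stages $n=n_0,n_0+1,\dots$. Stage $n$ places the probes of rank $n$ and performs one further cancellation, which will reserve only probes of higher rank. By Proposition 4(a), a probe of rank $n$ has width at most $\Theta^{n+1}$. By Proposition 4(b), there are at most $CN(n+1)n^7\le n^9$ such probes when $n_0$ is large.

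We maintain the invariant that

$$\mathcal L_{\text{current measure}}+\sum\mathcal L_{\text{reserved measure not yet placed}}\tag{18}$$

is the same for all members.

*Part 2: one stage.* If there is no probe of rank $n$, do nothing. Otherwise, regard each such probe as a cluster in an interval of radius $\varepsilon\Theta^{2n}$.

In round $i=0,1,\dots$, join the clusters in pairs separated at scale $\Theta^{2n+i}$, carrying over an unpaired cluster if necessary. Each resulting cluster fits in an interval of radius $\varepsilon\Theta^{2n+i+1}$. After at most $n$ rounds one cluster remains, in an interval of radius $\varepsilon\Theta^{3n}$.

Center that interval at $2\Theta^{3n}$ and add the cluster to the current measure. The latter is supported in $[-3,3\Theta^{3n-3}]$, so the two are separated at scale $\Theta^{3n}$. The same translations are used for every member.

There are at most $n^9$ joins, at scales between $\Theta^{2n}$ and $\Theta^{3n}$. Corresponding clusters of different members are $\Theta^{n+1}$-matched. By Proposition 2(b) and scaling, the total interactions created for two members differ in norm by at most

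$$Cn^9\Big(\frac{\Theta^{n+1}}{\Theta^{2n}}\Big)^k\Theta^{6bn}\le\Theta^{-3bn},$$

since $k\ge10b$ and $n_0$ is large. Cancel these interactions. By Proposition 1, this restores (18). By Proposition 4(a), the new probes have rank at least $n+1$.

In the original units, the $j$-th moment of everything placed is at most

$$\rho^j\sum_{n\ge n_0}n^9\Theta^{-2bn}(3\Theta^{3n})^j\le C\rho^j\Theta^{-bn_0}\le C\rho^{-j}.$$

Choose $\rho^*$ so that this is at most $\eta/2$ and $n_0$ is as large as required above. In particular, all masses stay below $2$.

*Part 3: matching more moments.* Stop after a large stage $n$. Put $R=\Theta^{3n+3}$ and $\rho'=\rho R$, and rescale space by a further factor $1/R$. The current measures now lie in $[-\varepsilon,\varepsilon]$ and are $\Theta^{-2n}$-matched. By Taylor's theorem, their moments of orders below $k'$ differ by $O(\Theta^{-2kn})$.

Fix a set of at least $k'+1$ points in $[2-\varepsilon,2+\varepsilon]$, obtained by rescaling a set built as in Section 6.4. Give each point weight $\Theta^{-kn}$. For each member, adjust these weights by $O(\Theta^{-2kn})$ so that adding them equalizes all moments of orders below $k'$. This is possible because the Vandermonde system has full row rank. It also has a nonzero kernel, so each member has two distinct choices. For large $n$ all weights are positive.

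These choices define the $2N$ extensions. In the original units, the last cluster has $j$-th moment $O((\rho R)^j\Theta^{-kn})$. This is below $\eta/2$ for large $n$.

*Part 4: the remaining discrepancy.* Let $f$ be the difference of the losses of two extensions, in the present units. By (18), it has two parts. The first is a signed sum of responses of unplaced probes. The second is a bounded number of separated interactions at fixed scales, which come from the last cluster.

Apply Proposition 4(c) to the first part and Proposition 2(a) to the second. Since $b\theta=100j$,

$$|\hat f(i\omega)|\le C\Big(\sum_{l>n}l^9\Theta^{-b\theta l}+\Theta^{-kn/2}\Big)e^{-(1-\theta)K\sqrt{|\omega|}}\le C\Theta^{-50jn}e^{-(1-\theta)K\sqrt{|\omega|}} .$$

There have been at most $N(n+1)$ expansions. The same two propositions, with the factor due to rescaling, therefore give

$$|\hat f(z)|\le CnR\qquad(\operatorname{Re}z=\beta/2).$$

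Lemma 1, used with $k'$ and the bound $|f|\le2$, gives

$$|\hat f(z)|\le C\qquad(\operatorname{Re}z=-b'/\theta),$$

because $b'/\theta<(k'+1)/2$. The transform is bounded between these lines, by Lemma 1 and (10).

For each real $\omega_0$, apply the three-lines theorem to $\hat f(z)e^{(z-i\omega_0)^2}$ on each side of $\operatorname{Re}z=0$. On that line, the supremum of its modulus is at most $C\Theta^{-50jn}e^{-(1-\theta)K\sqrt{|\omega_0|}}$. For $-b'\le\operatorname{Re}z\le\beta'$, the outer lines have interpolation weight at most $\theta$. Since $K'=(1-\theta)^2K$, we obtain

$$\|f\|_{j+1}\le C\Theta^{-50j(1-\theta)n}(nR)^\theta\le C\Theta^{-45jn}.$$

For all large $n$ this is at most $(\rho')^{-4(j+1)}$. The extensions are therefore $(j+1,\rho')$-balanced. ∎

### 6.7 Passing to the Limit

**Proof of Theorem 1.** Approximate the given law in $W_q$ by a finitely supported zero-mean law $\nu_q$. A family with this single member is $(q,\rho_q)$-balanced for every large $\rho_q$.

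Fix a small $\eta>0$ and apply Proposition 5 for $j=q,q+1,\dots$, with tolerance $2^{-j}\eta$. At each step, choose $\rho_{j+1}\ge2\rho_j$ large enough for the next application. This gives a binary tree of measures. Along a branch $\tau$, the measures $\nu_j^\tau$ increase to a measure $\nu^\tau$.

The measure added at step $j$ is supported in $(1,\infty)$, so its moments of orders $0,\dots,j$ are at most $2^{-j}\eta$. Hence $\nu^\tau$ has finite moments of all orders. These moments do not depend on $\tau$, since $k_j\to\infty$.

The optimal reconstruction function of $\nu_j^\tau$ is bounded by $3\rho_j$, and $\nu^\tau-\nu_j^\tau$ is supported beyond $3\rho_j$. Using that function to reconstruct $\nu^\tau$ gives

$$0\le\operatorname{mmse}(\nu^\tau,s)-\operatorname{mmse}(\nu_j^\tau,s)\le4\int a^2\,d(\nu^\tau-\nu_j^\tau)\longrightarrow0 .$$

By (6) and Mellin inversion on $\operatorname{Re}z=0$, the functions $\mathcal L_{\nu_j^\tau}-\mathcal L_{\nu_j^{\tau'}}$ tend uniformly to zero. So all the measures $\nu^\tau$ have the same MMSE at every $s>0$.

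Divide by their common mass and subtract their common mean to obtain the laws of the $X_\tau$. The curves also agree at $s=0$, where they equal the common variance.

Different branches give different measures, because later additions lie beyond the supports already constructed. Each support is bounded below and unbounded above, so no member is the reflection of another. Finally, the added mass and $q$-th moment are at most $\eta$. Thus the laws converge to $\nu_q$ in $W_q$ as $\eta\to0$, uniformly in $\tau$. ∎

**Proof of Theorem 2.** Choose a real $\psi\ne0$ with compact support in $I$ such that $\psi(e^u)$ is a Gevrey function of order $3/2$. On every vertical strip it satisfies $|\hat\psi(z)|\le Ce^{-c|\omega|^{2/3}}$.

Start the preceding construction with two labelled copies of $\nu_q$. For the second copy and all its descendants, replace $\mathcal L_\nu$ by $\mathcal L_\nu-\delta\psi$ in (6) and (18). Once $\rho_q$ is fixed, the initial family satisfies the modified condition for small $\delta>0$.

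The proof of Proposition 5 applies to these modified losses. The only new term arises in the bound on $\operatorname{Re}z=-b'/\theta$. It is $\delta(\rho')^{2z}\hat\psi(z)$, which is bounded independently of $\rho'\ge1$.

Take one branch descending from each copy. The losses of their limits differ by exactly $\delta\psi$. After normalization and centering, the two MMSE curves differ by a nonzero multiple of $\psi(s)/s$. This difference has compact support in $I$, so the two curves cannot both be real analytic on $(0,\infty)$. ∎
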